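\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\hd}{hd}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newtheorem*{asHT}{Assumption HT}
\newtheorem*{asM}{Assumption M}

\begin{document}

\begin{frontmatter}
\title{Lower bounds for linear value-preserving reductions of total-cost
and average-cost MDPs to discounted MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper proves lower bounds for reductions of undiscounted Markov
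decision processes (MDPs) to discounted ones. A reduction may enlarge the
state and action sets, but its transition probabilities must not depend on
the costs, its costs must be linear in the original costs, and it must
reproduce the optimal value. For MDPs with $|\X|$ states and lifetimes or
hitting times bounded by $K$, lowering the known discount factor $(K-1)/K$
by any fixed amount requires, in the worst case,
$\exp(\Omega(\sqrt{|\X|}))$ state-action pairs. If only a fixed bound
$\tau\ge2$ on the mixing time is assumed, the worst-case effective horizon
of exact reductions of polynomial size is between
$\Omega(|\X|^{1-1/\tau}/\log|\X|)$ and $O(|\X|\log|\X|)$. Reductions with
error $\epsilon$, nonnegative coefficients, bounded values, and size
polynomial in $1/\epsilon$ can need a horizon of
$\Omega(1/(\epsilon\log(1/\epsilon)))$ even when $\tau=2$, so the vanishing
discount approach is nearly optimal in this class. Finally, a weakly
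continuous MDP with a compact state space and $\tau=2$ is shown to have no
exact reduction with finitely many actions and a bounded cost map.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Several classes of undiscounted Markov decision processes (MDPs) can be
rewritten as discounted MDPs. For transient total-cost models this is done
by the Hoffman--Veinott (HV) transformation \cite{veinott}. For average
costs, Ross \cite{ross} treated models in which one state is entered with a
fixed probability at every step, and Gubenko and \v{S}tatland \cite{gubenko}
used a minorization condition. Akian and Gaubert \cite{akian} showed that it
suffices to have a state whose expected hitting time is at most $K$ under
all policies. Feinberg and Huang \cite{fh1,fh2} developed this into the
HV-AG transformation, and extended both reductions to Borel models with
setwise or weakly continuous transition kernels. The resulting discount
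factor is $\beta=(K-1)/K$. Its value matters, because the iteration bounds
in \cite{scherrer,ye} grow with the \emph{effective horizon} $1/(1-\beta)$.

If the policies mix rapidly but do not share a frequently visited state,
the usual substitute is the vanishing discount approach. It is only
approximate: with mixing time $\tau$, an error $\epsilon$ is achieved with
a horizon of order $\tau/\epsilon$ \cite{jin,wang}.

These results leave three questions. Can a better transformation lower the
discount factor $(K-1)/K$? Can the hitting time assumption be replaced by
rapid mixing? Is a horizon of order $1/\epsilon$ needed for an approximate
reduction? It is not enough to examine transformations that keep the states
and actions, since adding states does help; see Remark~\ref{rem:same} and
Theorem~\ref{thm:upper}.

We answer these questions for reductions that may use arbitrary new states
and actions, and that retain three features of the constructions above. The
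new transition probabilities do not depend on the costs, the new costs are
linear in the old ones, and the new optimal value reproduces the old one.
The \emph{size} of a reduction is its number of state-action pairs, and
$\X$ is the original state space.
\begin{enumerate}[(i)]
\item The discount factor $(K-1)/K$ is the best possible for exact
reductions of polynomial size. Every fixed smaller factor can require size
$\exp(\Omega(\sqrt{|\X|}))$ (Theorem~\ref{thm:exact} and
Corollary~\ref{cor:hv}).
\item Mixing does not give a horizon independent of the number of states.
For fixed $\tau\ge2$, exact reductions of polynomial size can require a
horizon of $\Omega(|\X|^{1-1/\tau}/\log|\X|)$, while a horizon of
$O(|\X|\log|\X|)$ is always attainable (Theorems~\ref{thm:mixing} and
\ref{thm:upper}).
\item Among reductions with error $\epsilon$, nonnegative coefficients,
bounded values, and size polynomial in $1/\epsilon$, the vanishing discount
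approach has the best worst-case horizon for $\tau=2$, up to a factor
$O(\log(1/\epsilon))$ (Theorem~\ref{thm:approx}).
\item There is a compact, weakly continuous MDP with three actions and
$\tau=2$ that has no exact reduction with finitely many actions and a
bounded cost map, whatever Borel state space and discount factor are used
(Theorem~\ref{thm:borel}).
\end{enumerate}
These bounds do not concern methods that preserve only the optimal
policies, that adapt the discount factor to the costs as in \cite{gcp}, or
that solve several discounted problems and subtract their values.

An exact reduction is a special extended formulation \cite{yannakakis} of
the polytope of state-action frequencies; see \cite{martin} for acyclic
dynamic programs. This polytope has few facets, so bounds on extension
complexity do not apply. The closest earlier results known to us are lower
bounds for $(\min,+)$ circuits \cite{jerrum,jukna}, from which we borrow
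the idea of counting the solutions that pass through one gate. A discounted
MDP may contain cycles, and the new step is to turn this count into a bound
on its discount factor. For approximate reductions, counting is replaced by
entropy, as in \cite{braverman,chan}.

Section~\ref{sec:model} defines reductions and the MDPs used in the lower
bounds. Exact reductions are studied in Section~\ref{sec:exact} and
approximate ones in Section~\ref{sec:approx}. Section~\ref{sec:borel} gives
the weakly continuous example.

\section{Model description}\label{sec:model}

Until Section~\ref{sec:borel}, the original MDP has a finite state space
$\X$, finite action sets $A(x)$, and transition probabilities $q(x'|x,a)$.
Let $\Gr(A)$ be the set of state-action pairs. A \emph{cost function} is a
vector $c\in\R^{\Gr(A)}$, with maximum norm $\|c\|$. Stationary policies
are nonrandomized. We use two recurrence conditions, the first of which is
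the one in \cite{fh1,fh2}.

\begin{asHT}
For some state $\ell$ and constant $K$, the first epoch $t\ge1$ with
$x_t=\ell$ has expectation at most $K$, under each stationary policy and
from each initial state.
\end{asHT}

\begin{asM}
For some integer $\tau$ and under each stationary policy, the laws of
$x_\tau$ for any two initial states are within total variation distance
$1/2$.
\end{asM}

Either condition makes the MDP unichain. Hence the optimal average cost per
unit time $w(c)$ does not depend on the initial state, it is attained by a
stationary policy, and the optimality equation has a solution
\cite[Chapter~8]{puterman}.

For $h:\X\to\R$, let $(h-qh)(x,a):=h(x)-\sum_{x'}q(x'|x,a)h(x')$. A cost
function of the form $c=g+h-qh$, where $g\in\R$, is called \emph{neutral}.
Neutral cost functions form a linear space, and telescoping shows that
$w(c)=g=-w(-c)$. For $y\in\R^{\Gr(A)}$, define the \emph{net outflow}
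\[
\partial y(x):=\sum_{a\in A(x)}y(x,a)
-\sum_{(x',a)\in\Gr(A)}y(x',a)q(x|x',a).
\]
Then $\ip{y}{h-qh}=\sum_x h(x)\,\partial y(x)$.

\subsection{Reductions}

A \emph{scheme} consists of a standard Borel state space $S$, a finite
action space, a Borel set of feasible state-action pairs, transition
probabilities $p$, an initial distribution $\nu$, a discount factor
$\beta\in(0,1)$, and a bounded Borel map
$\alpha\mapsto r_\alpha\in\R^{\Gr(A)}$ on the feasible pairs. All of these
may depend on $q$ in any way, but not on $c$. Given $c$, the pair $\alpha$
is charged the one-step cost $\ip{r_\alpha}{c}$.

Let $s_t$ and $\alpha_t$ be the state and the state-action pair of the
scheme at epoch $t$. For a policy $\sigma$ of the scheme, possibly
history-dependent, put
\[
y^\sigma(s):=\E_s^\sigma\sum_{t=0}^\infty\beta^t r_{\alpha_t},
\qquad y^\sigma:=\int_S y^\sigma(s)\,\nu(ds).
\]
The optimal discounted cost is
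$\bar v_c(s)=\min_\sigma\ip{y^\sigma(s)}{c}$, and one stationary policy
attains it for all $s$ \cite{blackwell}. Write
$\bar v(c):=\int\bar v_c\,d\nu$. The scheme is an
\emph{$\epsilon$-reduction} if
\[
|\bar v(c)-w(c)|\le\epsilon\|c\|\qquad\text{for all }c\in\R^{\Gr(A)},
\]
and an \emph{exact reduction} if this holds with $\epsilon=0$. Reductions
of total-cost problems are defined in the same way, with $w(c)$ replaced by
the optimal total cost from a given state.

The \emph{size} $N\le\infty$ of a scheme is its number of feasible pairs,
its \emph{horizon} is $H:=1/(1-\beta)$, and its \emph{amplification} is the
least $\Lambda\ge1$ such that $|\bar v_c(s)|\le\Lambda\|c\|$ for all $s$
and $c$. Taking $c=-\operatorname{sign}y^\sigma(s)$ gives
$\|y^\sigma(s)\|_1\le\Lambda$. The scheme is \emph{monotone} if
$r_\alpha\ge0$ for all $\alpha$. Applying the definition of an
$\epsilon$-reduction to $c$ and $-c$ gives
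\begin{equation}\label{eq:neutral}
|\ip{y^\sigma}{c}-w(c)|\le\epsilon\|c\|
\qquad\text{for all policies $\sigma$ and all neutral $c$.}
\end{equation}

Two examples will be needed. First, let $K>1$, and let $\mu:\X\to[1,K]$
satisfy
\begin{equation}\label{eq:mu}
\mu(x)\ge1+\sum_{x'\ne\ell}q(x'|x,a)\mu(x'),\qquad(x,a)\in\Gr(A).
\end{equation}
Such a function exists under Assumption~HT. The HV-AG transformation
\cite{fh1,fh2} adds one cost-free absorbing state, uses the costs
$c(x,a)/\mu(x)$ and the discount factor $(K-1)/K$, and has optimal value
$w(c)$ at $\ell$. It is therefore a monotone exact reduction.

Second, the vanishing discount scheme keeps the MDP and uses the costs
$(1-\beta)c$. It is monotone and has $\Lambda=1$. Under Assumption~M and a
stationary policy, the laws of $x_t$ for two initial states are within
distance $2^{-\lfloor t/\tau\rfloor}$, and these numbers sum to $2\tau$. So
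the bias of the policy has oscillation at most $4\tau\|c\|$, and its
normalized discounted cost is within $4\tau(1-\beta)\|c\|$ of its average
cost. Thus $H=4\tau/\epsilon$ gives an $\epsilon$-reduction; cf.\
\cite{jin}.

\begin{remark}\label{rem:same}
Suppose a scheme keeps the states and actions of a unichain MDP, apart from
a cost-free absorbing state, multiplies each $c(x,a)$ by a positive number,
and preserves the cost of each stationary policy $\phi$. Comparing the
coefficients of $c(x,\phi(x))$ shows that any $x\in\X$ with $\nu(x)>0$ is
recurrent under every $\phi$. Hence Assumption~HT is necessary for
transformations of this restricted form.
\end{remark}

The following lemma uses the familiar change of costs by a potential
\cite{ng}.

\begin{lem}\label{lem:monotone}
Suppose $|A(x)|\ge2$ for all $x$, and let $G:=|\Gr(A)|+1$. By changing only
the vectors $r_\alpha$, an $\epsilon$-reduction with amplification
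$\Lambda$ can be made a monotone $G\epsilon$-reduction with amplification
at most $G\Lambda$.
\end{lem}
\begin{proof}
For $e\in\Gr(A)$, let $\one_e$ be its indicator, and let $z(s)$ be the
vector with coordinates $\bar v_{\one_e}(s)$. For a pair $\alpha$ with
state $s$, replace $r_\alpha$ by
\[
r_\alpha+\beta\int_S z(s')\,p(ds'|\alpha)-z(s).
\]
This vector is nonnegative by the discounted optimality equations for the
costs $\one_e$. By telescoping, $y^\sigma(s)$ becomes $y^\sigma(s)-z(s)$.
Each coordinate of $z(s)$ is at most $\Lambda$ in absolute value. Every
pair $e$ can be avoided, so $w(\one_e)=0$, and each coordinate of
$\int z\,d\nu$ is at most $\epsilon$ in absolute value.
\end{proof}

\subsection{The label model}

Fix integers $d\ge2$ and $k\ge1$ and a number $\gamma\in(0,1]$. The
elements of $I:=\{1,\dots,d\}^k$ are called \emph{blocks}, and $n:=d^k$.
Let $R$ be the transition matrix on $I$ that deletes the first letter of a
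block and appends a uniformly distributed letter. It is doubly stochastic,
the entries of $R^t$ are at most $1/d$ for $t\ge1$, and all entries of
$R^k$ equal $1/n$. A pair $(i,j)$ with $R(i,j)>0$ is an \emph{arc}.

The MDP $\M(d,k,\gamma)$ has the action set $\A:=\{0,1,2\}$ at every state.
Its states are the triples $(i,j,b)$, where $(i,j)$ is an arc and $b\in\A$
is a \emph{label}, and one further state $\ell$. Thus $|\X|=3d^{k+1}+1$.
Let $\hd(i,j,b):=j$, and let $\hd(\ell)$ be any fixed block. When action
$a$ is used at $x$, the process moves to $\ell$ with probability
$1-\gamma$. Otherwise it moves to
\[
(\hd(x),j,b),\qquad j\sim R(\hd(x),\cdot),\quad
b\text{ uniform on }\A\setminus\{a\},
\]
with $j$ and $b$ independent. So the decision-maker only chooses which
label is excluded.

A \emph{labeling} is a map $\omega:I\to\A$. Let $c_\omega$ be the indicator
of the set of pairs $(x,a)$ such that $a\ne\omega(\hd(x))$ or $x$ has the
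form $(i,j,\omega(i))$. For $y\in\R^{\Gr(A)}$ and $j\in I$, write
\[
y[j]:=\sum_{x:\,\hd(x)=j}\ \sum_{a\in\A}y(x,a).
\]

\begin{lem}\label{lem:label}
The MDP $\M(d,k,\gamma)$ satisfies Assumption~HT with $K=1/(1-\gamma)$ if
$\gamma<1$, and Assumption~M with $\tau=k+1$ if $\gamma=1$. For every
labeling $\omega$, we have $w(c_\omega)=0$. Moreover, if $y\ge0$ and
$\psi:I\to[0,1]$, then
\begin{gather}
\sum_{\text{arcs }(i,j)}|\partial y(i,j,\omega(i))|\le2\ip{y}{c_\omega},
\label{eq:excluded}\\
y[j]\ge\sum_{i:\,R(i,j)>0}\psi(i)\Big(\gamma R(i,j)\,y[i]
+\sum_{b\in\A}\partial y(i,j,b)\Big),\qquad j\in I.\label{eq:spread}
\end{gather}
\end{lem}
\begin{proof}
For $\gamma<1$, the hitting time of $\ell$ is geometric. For $\gamma=1$,
the arc of $x_{k+1}$ is uniformly distributed for every policy and initial
state. Given this arc, each label has probability at most $1/2$. Two
distributions on three points with this property are within distance $1/2$.

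The policy $x\mapsto\omega(\hd(x))$ incurs no cost $c_\omega$ after epoch
$0$, so $w(c_\omega)=0$. The function $c_\omega$ equals one on every pair
whose state is $(i,j,\omega(i))$, and on every pair that can lead to such a
state. Bounding outflow and inflow separately gives (\ref{eq:excluded}).
Finally, the expression in parentheses in (\ref{eq:spread}) equals
$\sum_{a,b}y((i,j,b),a)\ge0$, and the sum of these numbers over $i$ is at
most $y[j]$.
\end{proof}

Given a monotone $\epsilon$-reduction of $\M(d,k,\gamma)$, we fix for each
labeling $\omega$ a stationary policy $\sigma_\omega$ of the scheme that is
optimal for $c_\omega$, and write $y_\omega(s):=y^{\sigma_\omega}(s)\ge0$.
By Lemma~\ref{lem:label},
\begin{equation}\label{eq:cheap}
0\le\ip{y^{\sigma_\omega}}{c_\omega}\le\epsilon .
\end{equation}

\section{Exact reductions}\label{sec:exact}

The idea is that a state of a small scheme is shared by many labelings, so
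it restricts the labels of only a few blocks. At all other blocks, the
vector $y_\omega(s)$ has to obey the flow equations of the original MDP.
This spreads out its mass, and only a small part of that mass can be
charged in one step. Below, $u(F):=\sum_{j\in F}u(j)$.

\begin{prp}\label{prp:exact}
Suppose $\M(d,k,\gamma)$ has an exact reduction of finite size $N$ with
discount factor $\beta$. Then there are sets $F'\subseteq F\subseteq I$ and
a probability vector $u$ on $I$, vanishing outside $F$, such that
\begin{equation}\label{eq:three}
n-|F'|\le\log_{3/2}N,\qquad
u\ge\gamma\,uR\ \text{ on }F,\qquad
u(F')\le\beta .
\end{equation}
\end{prp}
\begin{proof}
By Lemma~\ref{lem:monotone}, we may assume that the reduction is monotone.
Say that $\omega$ \emph{uses} a state or a pair of the scheme if it occurs
with positive probability under $\sigma_\omega$, starting from $\nu$. By
(\ref{eq:cheap}) and monotonicity,
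\begin{equation}\label{eq:zero}
\ip{y_\omega(s)}{c_\omega}=0\ \text{ if $\omega$ uses $s$},\qquad
\ip{r_\alpha}{c_\omega}=0\ \text{ if $\omega$ uses $\alpha$}.
\end{equation}
For a state or pair $\xi$, let $F(\xi)$ be the set of blocks $i$ such that
$\omega(i)$ takes all three values as $\omega$ ranges over the labelings
that use $\xi$. If $\alpha$ has state $s$ and $p(s'|\alpha)>0$, then a
labeling that uses $\alpha$ also uses $s$ and $s'$. Therefore
\begin{equation}\label{eq:nested}
F(\alpha)\subseteq F(s)\cap F(s').
\end{equation}

We first show that
\begin{equation}\label{eq:conserve}
\partial y_\omega(s)(i,j,b)=0\quad\text{if $\omega$ uses $s$, $(i,j)$ is an
arc, $i\in F(s)$, and $b\in\A$.}
\end{equation}
By (\ref{eq:neutral}), $\partial y^\sigma=0$ for every policy $\sigma$.
Choose an epoch $t$ at which $\sigma_\omega$ visits $s$ with probability
$\lambda>0$, and a labeling $\omega'$ that uses $s$ and has $\omega'(i)=b$.
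Let $\sigma$ follow $\sigma_\omega$, but switch permanently to
$\sigma_{\omega'}$ at epoch $t$ if $s_t=s$. Then
\[
y^\sigma-y^{\sigma_\omega}
=\beta^t\lambda\,\big(y_{\omega'}(s)-y_\omega(s)\big),
\]
so $\partial y_\omega(s)=\partial y_{\omega'}(s)$. The right-hand side
vanishes at $(i,j,b)$ by (\ref{eq:excluded}) and (\ref{eq:zero}). This
proves (\ref{eq:conserve}).

Call a pair \emph{light} if fewer than $3^n/N$ labelings use it. Fewer than
$3^n$ labelings use at least one light pair, so we can fix a labeling
$\omega$ that uses none. Among the states used by $\omega$, choose $s$ to
maximize
\[
U(s):=\sum_{j\in F(s)}y_\omega(s)[j].
\]
A state $s'$ with $\nu(s')>0$ is used by all labelings, so $F(s')=I$. By
(\ref{eq:neutral}) with $c\equiv1$, the $\nu$-average of $U$ is one. Hence
$U(s)\ge1$.

Let $\alpha$ be the pair that $\sigma_\omega$ selects at $s$. Put
$F:=F(s)$ and $F':=F(\alpha)$, and let $u(j):=y_\omega(s)[j]/U(s)$ on $F$
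and $u(j):=0$ elsewhere. At most $3^n(2/3)^{n-|F'|}$ labelings use
$\alpha$. Since $\alpha$ is not light, the first inequality in
(\ref{eq:three}) holds. The second follows from (\ref{eq:conserve}) and
(\ref{eq:spread}) with $\psi=\one_F$.

For the third, let $j\in F'$ and $a\in\A$. Some labeling $\omega'$ that
uses $\alpha$ has $\omega'(j)\ne a$, so (\ref{eq:zero}) gives
$r_\alpha(x,a)=0$ whenever $\hd(x)=j$. Thus $r_\alpha[j]=0$. Since
$y_\omega(s)=r_\alpha+\beta\sum_{s'}p(s'|\alpha)y_\omega(s')$, it follows
from (\ref{eq:nested}) and the choice of $s$ that
\[
U(s)\,u(F')=\beta\sum_{s'}p(s'|\alpha)\sum_{j\in F'}y_\omega(s')[j]
\le\beta\sum_{s'}p(s'|\alpha)U(s')\le\beta U(s).\qedhere
\]
\end{proof}

\subsection{Optimality of the HV and HV-AG transformations}

\begin{thm}\label{thm:exact}
Every exact reduction of $\M(d,1,\gamma)$ with discount factor $\beta$ has
size
\[
N\ge(3/2)^{(1-\beta/\gamma)d}.
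\]
\end{thm}
\begin{proof}
We may assume $N<\infty$. Here $n=d$ and $uR\equiv1/d$, so
(\ref{eq:three}) gives
\[
\beta\ge u(F')\ge\gamma|F'|/d\ge\gamma\big(1-d^{-1}\log_{3/2}N\big).
\qedhere
\]
\end{proof}

\begin{cor}\label{cor:hv}
Let $K>1$, $\gamma:=(K-1)/K$, and $d\ge2$. Each of the following classes
contains an MDP with $3d^2+1$ states and three actions whose exact
reductions with discount factor $\beta<\gamma$ all have size at least
$(3/2)^{(1-\beta/\gamma)d}$:
\begin{enumerate}[(i)]
\item average-cost MDPs satisfying Assumption~HT with constant $K$;
\item total-cost MDPs with expected lifetime $K$ under every policy;
\item discounted MDPs with discount factor $\gamma$.
\end{enumerate}
\end{cor}
\begin{proof}
For (i), take $\M(d,1,\gamma)$. For (ii), start this MDP at $\ell$ and stop
it on its first return to $\ell$. The expected lifetime is $K$, and by the
renewal reward theorem the optimal total cost is $Kw(c)$. This is also the
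optimal $\gamma$-discounted cost of $\M(d,1,1)$ at $\ell$, which serves for
(iii). In both cases, dividing the vectors $r_\alpha$ by $K$ gives an exact
reduction of $\M(d,1,\gamma)$.
\end{proof}

The HV and HV-AG transformations reach $\beta=\gamma$ with one additional
pair, so the threshold in Corollary~\ref{cor:hv} is sharp. The order of the
exponent is also correct at $\beta=\gamma^2$. Indeed, selecting the current
action together with the actions at its $2d$ successors merges two epochs
of the discounted problem into one, with size $(3d^2+1)3^{2d+1}$.

\subsection{Average costs under a mixing condition}

\begin{thm}\label{thm:mixing}
If an exact reduction of $\M(d,k,1)$ has size $N\le(3/2)^{d/(2k)}$, then
its horizon satisfies
\[
(2k+1)\,H\log_{3/2}N\ge d^k .
\]
In particular, for each fixed $\tau\ge2$ there are three-action MDPs
satisfying Assumption~M, with $|\X|\to\infty$, for which exact reductions
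of size polynomial in $|\X|$ have $H=\Omega(|\X|^{1-1/\tau}/\log|\X|)$.
\end{thm}
\begin{proof}
Take $F$, $F'$, and $u$ from Proposition~\ref{prp:exact}, and let
$m:=n-|F'|$. Then $|I\setminus F|\le m\le d/(2k)$. The vector
$\rho:=(u-uR)\one_F$ is nonnegative, and $u\le\rho+uR$ on $I$. Iterating
this inequality $k$ times gives
\begin{equation}\label{eq:iterate}
u\le\sum_{t=0}^{k-1}\rho R^t+\frac1n .
\end{equation}
Since $u(F)=1$, we have $\rho(I)=(uR)(I\setminus F)$. Multiplying
(\ref{eq:iterate}) by $R$ and summing over $I\setminus F$ yields
\[
\rho(I)\le\frac{km}{d}\,\rho(I)+\frac mn,
\]
so $\rho(I)\le2m/n$. Summing (\ref{eq:iterate}) over $I\setminus F'$ now
gives
\[
1-\beta\le u(I\setminus F')\le k\rho(I)+\frac mn\le\frac{(2k+1)m}{n}.
\]
Together with $m\le\log_{3/2}N$, this proves the first claim. For the
second, take $k=\tau-1$, so that $|\X|=3d^\tau+1$, and let $d\to\infty$.
\end{proof}

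The next theorem shows that the exponent of $|\X|$ cannot exceed one. Its
proof carries a promised bound in the state, a device known from
constrained dynamic programming \cite{chen}.

\begin{thm}\label{thm:upper}
Every finite MDP with $|\X|\ge2$ that satisfies Assumption~M has a monotone
exact reduction with horizon $O(\tau|\X|\log|\X|)$ and size polynomial in
$|\Gr(A)|$ and $\tau$.
\end{thm}
\begin{proof}
Consider a stationary policy $\phi$ with transition matrix $Q$ and
invariant distribution $\pi$. Choose $\ell_\phi$ with
$\pi(\ell_\phi)\ge1/|\X|$. The function
$h(x):=\sum_t(Q^t(x,\ell_\phi)-\pi(\ell_\phi))$ has oscillation at most
$2\tau$ and solves $h-Qh=\one_{\ell_\phi}-\pi(\ell_\phi)$. The expected
hitting time of $\ell_\phi$ from $x\ne\ell_\phi$ is therefore
$(h(\ell_\phi)-h(x))/\pi(\ell_\phi)$, and the expected return time is
$1/\pi(\ell_\phi)$. Both are at most $K:=2\tau|\X|$.

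Split each transition into $D:=\lceil\log_2|\X|\rceil$ steps, each of which
reveals one binary digit of the next state. The action is selected, and the
cost $Dc(x,a)$ is charged, at the first of these steps. The refined MDP has
$O(|\X||\Gr(A)|)$ pairs, each with at most two successors, and average
costs are unchanged. Let $L:=2D(K+1)$.

For each $\ell\in\X$, define an MDP with budgets as follows. Its states are
$\ell$, whose budget is $L$, and the pairs $(x,z)$, where $x\ne\ell$ is a
refined state and $z\in\{1,\dots,L\}$ is its budget. An action at a state
$x$ with budget $z$ consists of a refined action $a$ and of budgets
$z_{x'}$ for its successors $x'\ne\ell$, subject to
\begin{equation}\label{eq:budget}
z\ge1+\sum_{x'\ne\ell}q(x'|x,a)z_{x'},
\end{equation}
where $q$ now denotes the refined kernel. Repeatedly delete states without
actions and actions that can lead to deleted states. Discard the MDP if
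$\ell$ is deleted. Otherwise the budget satisfies (\ref{eq:mu}), so the
HV-AG transformation with $\beta=1-1/L$ reproduces the optimal average cost
$w_\ell(c)$ of this MDP.

A stationary policy with budgets, started at $\ell$, is a history-dependent
policy of the original MDP. Hence $w_\ell(c)\ge w(c)$. Now let $\phi$ be
optimal for $c$, let $\ell=\ell_\phi$, and let $\theta(x)\le L/2$ be the
expectation, under $\phi$, of the first positive refined epoch at which
$\ell$ is visited. The budgets $z_x:=\lceil2\theta(x)\rceil\le L$ satisfy
\[
1+\sum_{x'\ne\ell}q(x'|x,\phi(x))z_{x'}
\le2+2\sum_{x'\ne\ell}q(x'|x,\phi(x))\theta(x')=2\theta(x),
\]
which implies (\ref{eq:budget}), also at $x=\ell$. These states and actions
are never deleted, and they reproduce $\phi$. Thus
$\min_\ell w_\ell(c)=w(c)$.

Finally, join the discounted MDPs by an initial state at which $\ell$ is
selected at no cost, and divide all costs by $\beta$. This is a monotone
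exact reduction with horizon $L$ and size $O(|\X|^2|\Gr(A)|L^3)$.
\end{proof}

\section{Approximate reductions}\label{sec:approx}

Write $\M_n:=\M(n,1,1)$. This MDP has $9n^2+3$ pairs and satisfies
Assumption~M with $\tau=2$. In Lemma~\ref{lem:switch} and
Proposition~\ref{prp:approx}, we consider a monotone $\epsilon$-reduction
of $\M_n$ with $0<\epsilon\le1/4$. Its state space may be infinite.

Let $W$ be a uniformly distributed labeling, independent of $s_0\sim\nu$.
Run the scheme under $\sigma_W$, and put $Y_t:=y_W(s_t)$. By
(\ref{eq:neutral}), (\ref{eq:cheap}), and monotonicity,
\begin{equation}\label{eq:basic}
\beta^t\E\ip{r_{\alpha_t}}{c_W}\le\beta^t\E\ip{Y_t}{c_W}\le\epsilon,\qquad
\beta^t\E\|Y_t\|_1\le2,\qquad \E\|Y_0\|_1\ge\tfrac34 .
\end{equation}

We need a quantitative form of the switching argument that proved
(\ref{eq:conserve}). Call a finite family $\mathcal C$ of neutral cost
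functions \emph{admissible} if $\|\sum_{c\in\mathcal C}\pm c\|\le2$ for all
choices of signs, and put
$|y|_{\mathcal C}:=(\sum_{c\in\mathcal C}\ip{y}{c}^2)^{1/2}$. The following
families are admissible:
\begin{enumerate}[(a)]
\item the functions $\one_E-q\one_E$, where $E$ ranges over pairwise
disjoint subsets of $\X$;
\item the single function $c\equiv1$;
\item the functions $h_j:=\one\{\hd(x)=j\}$, $j\in I$, which are neutral
because $qh_j\equiv1/n$.
\end{enumerate}

\begin{lem}\label{lem:switch}
For every labeling $\omega$, epoch $t$, and admissible family $\mathcal C$,
\[
\beta^t\,\E\Big[\max_{\omega'}|y_{\omega'}(s_t)-y_\omega(s_t)|_{\mathcal C}
\,\Big|\,W=\omega\Big]\le7\epsilon .
\]
\end{lem}
\begin{proof}
Let $\omega'(s)$ be the first maximizer at $s$ in a fixed order of the
labelings, and let $\Delta(s):=y_{\omega'(s)}(s)-y_\omega(s)$. Fix a signed
sum $c$ of the members of $\mathcal C$. Let $\sigma^+$ follow
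$\sigma_\omega$ and switch permanently to $\sigma_{\omega'(s_t)}$ at epoch
$t$ if $\ip{\Delta(s_t)}{c}>0$. Define $\sigma^-$ in the same way with the
opposite inequality. By (\ref{eq:neutral}),
\[
\beta^t\,\E\big[\,|\ip{\Delta(s_t)}{c}|\,\big|\,W=\omega\big]
=\ip{y^{\sigma^+}-y^{\sigma^-}}{c}\le4\epsilon .
\]
Average over independent uniform signs, and apply Khintchine's inequality
$\E|\sum_i\pm z_i|\ge\|z\|_2/\sqrt3$. The claim follows since $4\sqrt3<7$.
\end{proof}

\begin{prp}\label{prp:approx}
Suppose the reduction has size $N\le\infty$, amplification at most
$\Lambda$, and at most $B$ actions per state. Let $T\ge1$ be an integer,
and let $\kappa:=\ln(\min\{N,B^T\}\Lambda/\epsilon)$. Then, for an absolute
constant $C$,
\[
\beta^T\Lambda\ge\tfrac34-CT\kappa\,(\epsilon+1/n).
\]
\end{prp}
\begin{proof}
The sets $F(s)$ and $F(\alpha)$ of Section~\ref{sec:exact} are replaced by
the weights
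\[
\psi_t(i):=\min\Big\{1,\,6\min_b\P(W(i)=b\,|\,s_t)\Big\},\qquad
\chi_t(i):=\min\Big\{1,\,6\min_b\P(W(i)=b\,|\,\alpha_t)\Big\}.
\]
Define $U_t:=\beta^t\E\sum_j\psi_t(j)Y_t[j]$. Since $\psi_0\equiv1$, we have
$U_0\ge3/4$. Also $U_T\le\beta^T\Lambda$. It is thus enough to show, for
$t<T$, that
\begin{equation}\label{eq:step}
U_{t+1}\ge U_t-C\kappa\,(\epsilon+1/n).
\end{equation}
Note that $\kappa\ge\ln4>1$.

\emph{Step 1: most weights equal one.} Given $W=\omega$, the law of
$\alpha_t$ is at most $B^T$ times its law under the policy that selects
feasible actions uniformly at random. If $N<\infty$, it is also at most $N$
times the uniform distribution on the pairs. Taking marginals gives the
same bounds for $s_t$. Let
\[
e_i:=\max_b|\P(W(i)=b\,|\,s_t)-\tfrac13|,\qquad
e_i':=\max_b|\P(W(i)=b\,|\,\alpha_t)-\tfrac13|.
\]
By Lemma~\ref{lem:entropy} in the Appendix with $\delta=\epsilon/\Lambda$,
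the event
\[
G_t:=\Big\{\sum_ie_i^2\le\kappa/2\ \text{ and }\
\sum_i(e_i')^2\le\kappa/2\Big\}
\]
has probability at least $1-2\epsilon/\Lambda$. This event is determined by
$\alpha_t$. Since $\chi_t(j)<1$ implies $e_j'>1/6$, on $G_t$ we have
\begin{equation}\label{eq:chi}
\sum_j(1-\chi_t(j))\le18\kappa,\qquad\|\chi_t-1\|_2\le5\sqrt\kappa .
\end{equation}
Let $V_t:=\beta^t\E[\one_{G_t}\sum_j\chi_t(j)Y_t[j]]$. We compare $V_t$
with $U_t$ and then with $U_{t+1}$.

\emph{Step 2: a lower bound for $V_t$.} Apply (\ref{eq:spread}) with
$\psi=\psi_t$, multiply by $\chi_t(j)$, and sum over $j$. This gives
\[
\sum_j\chi_t(j)Y_t[j]\ge
\Big(\frac1n\sum_j\chi_t(j)\Big)\sum_i\psi_t(i)Y_t[i]+Z,
\qquad Z:=\sum_{i,j,b}\psi_t(i)\chi_t(j)\,\partial Y_t(i,j,b).
\]
Using $\|Y_t\|_1\le\Lambda$ outside $G_t$, together with (\ref{eq:basic})
and (\ref{eq:chi}), we obtain
\begin{equation}\label{eq:lower}
V_t\ge U_t-2\epsilon-36\kappa/n+\beta^t\E[\one_{G_t}Z].
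\end{equation}

To estimate the last term, draw $W'$ from the conditional law of $W$ given
$s_t$, conditionally independently of $W$. Then $(W',s_t)$ has the law of
$(W,s_t)$. Let $f(i)$ be the ratio $\psi_t(i)/\P(W(i)=b\,|\,s_t)$ evaluated
at $b=W'(i)$. Since $\psi_t(i)=0$ whenever some label has conditional
probability zero,
\[
\E[\one_{G_t}Z]=\E\Big[\one_{G_t}\sum_{i,j}f(i)\chi_t(j)\,
\partial Y_t(i,j,W'(i))\Big].
\]
We have $0\le f\le6$. If $\psi_t(i)=1$, the denominator of $f(i)$ is at
least $1/6$, so $|f(i)-3|\le18e_i$. If $\psi_t(i)<1$, then
$|f(i)-3|\le3\le18e_i$. Hence $\|f-3\|_2\le13\sqrt\kappa$ on $G_t$.

Write $Y_t=y_{W'}(s_t)+\Delta$. By (\ref{eq:excluded}) and
(\ref{eq:basic}), the term $y_{W'}(s_t)$ contributes at most $12\epsilon$
in absolute value to $\beta^t\E[\one_{G_t}Z]$. For the other term, let
$D_{ij}:=\partial\Delta(i,j,W'(i))$. Expanding $f=3+(f-3)$ and
$\chi_t=1+(\chi_t-1)$ and applying the Cauchy--Schwarz inequality, we find
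on $G_t$ that
\begin{align*}
\Big|\sum_{i,j}f(i)\chi_t(j)D_{ij}\Big|\le{}&3\Big|\sum_{i,j}D_{ij}\Big|
+13\sqrt\kappa\,\Big(\sum_i\Big(\sum_jD_{ij}\Big)^2\Big)^{1/2}\\
&+15\sqrt\kappa\,\Big(\sum_j\Big(\sum_iD_{ij}\Big)^2\Big)^{1/2}
+65\kappa\Big(\sum_{i,j}D_{ij}^2\Big)^{1/2}.
\end{align*}
Given $W'=\omega$, each of the four seminorms on the right equals
$|\Delta|_{\mathcal C}$ for a family of type (a) that depends only on
$\omega$. Moreover, $s_t$ then has its law under $\sigma_\omega$, and
$\Delta=y_W(s_t)-y_\omega(s_t)$. So Lemma~\ref{lem:switch} applies to each
of them, and
\begin{equation}\label{eq:Z}
\beta^t\,|\E[\one_{G_t}Z]|\le12\epsilon+7\cdot96\,\kappa\epsilon .
\end{equation}

\emph{Step 3: an upper bound for $V_t$.} Since
$Y_t=r_{\alpha_t}+\beta\,\E[Y_{t+1}\,|\,W,\alpha_t]$,
\begin{equation}\label{eq:split}
V_t\le\beta^t\E\sum_j\chi_t(j)\,r_{\alpha_t}[j]
+\beta^{t+1}\E\Big[\one_{G_t}\sum_j\chi_t(j)Y_{t+1}[j]\Big].
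\end{equation}
For every $a$, we have $\P(W(j)\ne a\,|\,\alpha_t)\ge\chi_t(j)/3$. So the
first term is at most $3\beta^t\E\ip{r_{\alpha_t}}{c_W}\le3\epsilon$.

For the second term, draw $W''$ from the conditional law of $W$ given
$s_{t+1}$, conditionally independently of $(W,\alpha_t)$, and write
$Y_{t+1}=y_{W''}(s_{t+1})+\Delta'$. Given $\alpha_t$, the state $s_{t+1}$
is independent of $W$. Therefore
\[
\E\big[\P(W(j)=b\,|\,\alpha_t)\,\big|\,s_{t+1}\big]
=\P(W(j)=b\,|\,s_{t+1}).
\]
The weights are concave functions of these conditional probabilities, so
Jensen's inequality gives $\E[\chi_t(j)\,|\,s_{t+1}]\le\psi_{t+1}(j)$. It
follows that the nonnegative vector $y_{W''}(s_{t+1})$ contributes at most
$U_{t+1}$ to (\ref{eq:split}). On $G_t$, (\ref{eq:chi}) gives
\[
\Big|\sum_j\chi_t(j)\Delta'[j]\Big|\le\Big|\sum_j\Delta'[j]\Big|
+5\sqrt\kappa\,\Big(\sum_j\Delta'[j]^2\Big)^{1/2}.
\]
Condition on $W''$, and apply Lemma~\ref{lem:switch} at epoch $t+1$ to the
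families (b) and (c). We conclude that
\[
V_t\le U_{t+1}+3\epsilon+7(1+5\sqrt\kappa)\,\epsilon .
\]
Combined with (\ref{eq:lower}) and (\ref{eq:Z}), this proves
(\ref{eq:step}).
\end{proof}

\begin{thm}\label{thm:approx}
There is an absolute constant $C_0>0$ such that, for $n\ge2$ and
$0<\epsilon\le1/4$, every monotone $\epsilon$-reduction of $\M_n$ with
finite size $N$ and amplification at most $\Lambda$ has horizon
\[
H\ge\frac{C_0\min\{n,\,1/\epsilon\}}{\ln(4\Lambda)\,\ln(N\Lambda/\epsilon)}.
\]
\end{thm}
\begin{proof}
Let $T:=\lceil H\ln(4\Lambda)\rceil\le2H\ln(4\Lambda)$. Then
$\beta^T\Lambda\le e^{-T/H}\Lambda\le1/4$, so
Proposition~\ref{prp:approx} gives $CT\kappa(\epsilon+1/n)\ge1/2$. It
remains to use $\kappa\le\ln(N\Lambda/\epsilon)$.
\end{proof}

\begin{cor}\label{cor:approx}
The following statements hold as $\epsilon\to0$.
\begin{enumerate}[(i)]
\item Let $n=\lceil1/\epsilon\rceil$. Monotone $\epsilon$-reductions of
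$\M_n$ with size polynomial in $1/\epsilon$ and bounded amplification have
$H=\Omega(1/(\epsilon\ln(1/\epsilon)))$. The vanishing discount scheme is
such a reduction with $H=8/\epsilon$.
\item Let $n=\lceil\epsilon^{-1/3}\rceil$. All $\epsilon$-reductions of
$\M_n$ of finite size, monotone or not, have
$H=\Omega(\epsilon^{-1/3}/\ln^2(N\Lambda/\epsilon))$.
\end{enumerate}
\end{cor}
\begin{proof}
Statement (i) follows from Theorem~\ref{thm:approx} and the second example
in Section~\ref{sec:model}. For (ii), Lemma~\ref{lem:monotone} gives a
monotone reduction with error $(9n^2+4)\epsilon=O(\epsilon^{1/3})$ and
amplification at most $(9n^2+4)\Lambda$. Apply Theorem~\ref{thm:approx} to
it.
\end{proof}

We do not know whether the exponent $1/3$ for reductions that are not
monotone can be raised to one.

\section{A weakly continuous MDP without an exact reduction}
\label{sec:borel}

Let $I_\infty:=\{0,1\}^{\mathbb N}$, with the product topology and the fair
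coin-tossing measure $\lambda$. The MDP $\M_\infty$ has the compact state
space $I_\infty\times I_\infty\times\A$ and the action set $\A=\{0,1,2\}$
at every state. Under action $a$, it moves from $(i,j,b)$ to $(j,j',b')$,
where $j'\sim\lambda$ and, independently, $b'$ is uniform on
$\A\setminus\{a\}$.

This kernel is weakly continuous. So for every continuous cost function,
$\M_\infty$ has the compactness and continuity properties required by
Assumption~WC of \cite{fh2}. As in Lemma~\ref{lem:label}, the laws of $x_2$
for any two policies and initial states are within distance $1/2$. Fix an
initial state, and let $w(c)$ be the optimal average cost from that state.

\begin{thm}\label{thm:borel}
Consider any discounted MDP with a standard Borel state space, a finite
action space, a discount factor $\beta\in(0,1)$, and a given initial
distribution. There is no bounded linear map $c\mapsto\bar c$, from
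continuous cost functions of $\M_\infty$ to bounded Borel cost functions of
this MDP, such that the optimal discounted cost for $\bar c$ equals $w(c)$
for all $c$.
\end{thm}
\begin{proof}
Suppose such a map exists, and let $n=2^m\ge4$. Keeping only the first $m$
digits of $i$ and $j$ maps the transition law of $\M_\infty$ to that of
$\M_n$. Through this projection, a cost function of $\M_n$ defines a
continuous cost function of $\M_\infty$. Its values at $\ell$, which is
never entered, play no role. A solution of the optimality equation for
$\M_n$ lifts to a bounded solution for $\M_\infty$, so the optimal average
costs agree.

We thus obtain an exact reduction of $\M_n$ for every $m\ge2$. Its horizon
$H$, its number $B$ of actions, and a bound $\Lambda$ on its amplification
do not depend on $n$. By Lemma~\ref{lem:monotone}, it can be made monotone
with amplification at most $\Lambda_n:=(9n^2+4)\Lambda$. Apply
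Proposition~\ref{prp:approx} with $\epsilon=1/n$ and
$T=\lceil H\ln(4\Lambda_n)\rceil$. Then $T=O(\ln n)$ and
$\kappa\le T\ln B+\ln(n\Lambda_n)=O(\ln n)$, so
\[
\tfrac14\ge\beta^T\Lambda_n\ge\tfrac34-O\big(n^{-1}\ln^2n\big).
\]
This is false for large $n$.
\end{proof}

\begin{remark}
The HV-AG transformation keeps the action sets and has a bounded linear
cost map. By Theorem~\ref{thm:borel}, no value-preserving transformation
with these two properties extends the reduction in \cite{fh2} from
Assumption~HT to Assumption~M. Some restriction on the actions is
unavoidable, since otherwise an entire policy could serve as one action.
\end{remark}

\section*{Appendix}

The following standard estimate says that an observation carrying little
information can bias only a few coordinates of a uniform labeling.

\begin{lem}\label{lem:entropy}
Let $W$ be uniform on $\A^I$. Let $\xi$ be a random element whose law given
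$W=\omega$ is at most $L\lambda$ for every $\omega$, where $\lambda$ is a
probability measure. For $\delta\in(0,1)$, with probability at least
$1-\delta$,
\[
\sum_{i\in I}\max_b\big|\P(W(i)=b\,|\,\xi)-\tfrac13\big|^2
\le\tfrac12\ln(L/\delta).
\]
\end{lem}
\begin{proof}
Let $f_\omega\le L$ be the conditional densities with respect to $\lambda$,
and let $\bar f$ be their average. Since $\bar f$ is the density of $\xi$,
we have $\P(\bar f(\xi)<\delta)\le\delta$. Outside this event,
\[
\P(W=\omega\,|\,\xi)=3^{-|I|}f_\omega(\xi)/\bar f(\xi)\le3^{-|I|}L/\delta .
\]
So the conditional law of $W$ has relative entropy at most $\ln(L/\delta)$
with respect to the uniform law. By subadditivity of entropy, the same
number bounds the sum of the relative entropies of its marginals. Pinsker's
inequality, applied to each marginal, completes the proof.
\end{proof}

\end{document}
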